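# Kernel density estimation on the phase–amplitude cylinder and Poisson statistics for the Fourier coefficients of a mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The phases and amplitudes of the discrete Fourier coefficients of a time series form a point cloud on a cylinder. We study this cloud for a strictly stationary real series of length $n$ with finite, nonzero variance. No other condition is imposed on the marginal law. Suppose that the series is $\beta$-mixing at an arbitrary rate, or $\alpha$-mixing with $\alpha(k)$ decaying faster than every power of $1/\log k$. We prove that Pelletier's kernel estimator is then $L^1$-consistent for an explicit Rayleigh mixture if and only if $h_n\to0$ and $nh_n^2\to\infty$. In the $\beta$-mixing case we also reach the scale $n^{-1/2}$ of individual points: after averaging over the location, the coefficients converge to a Poisson process. This gives their nearest-neighbour law and, for continuous kernels, the exact limiting error at the critical bandwidth.

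**Key words:** Kernel density estimator, Cylindrical data, Discrete Fourier transform, Mixing, Local law, Poisson statistics, Random circulant matrices.

## 1 Introduction

Pelletier (2005) introduced a kernel density estimator for independent data on a Riemannian manifold. Abdillahi Isman, Nefzi, Mbaye, Khardani and Yao studied it for stationary $\alpha$-mixing data. In their application, they take the Fourier transform of a series of electricity demands and smooth the resulting pairs (phase, amplitude) on a cylinder.

This application raises a question that theorems on stationary samples do not answer. Fourier coefficients form a triangular array, their law changes with the frequency, and each of them depends on every observation. If the series takes two values, all the coefficients together carry at most $n$ bits. At which scales may such a cloud be treated as a random sample?

The macroscopic scale is well understood. Freedman and Lane (1980) proved that the empirical distribution of the coefficients of an i.i.d. series is asymptotically Gaussian. The coefficients are also eigenvalues of a circulant matrix, and were studied as such by Bose and Mitra (2002) and Meckes (2009). Linear processes were treated by Chen and Hannan (1980) and by Bose et al. (2009), where the Gaussian mixture used below appears. Peligrad and Wu (2010) proved a central limit theorem at almost every frequency for all regular stationary sequences with finite variance.

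The finer results known to us require much more structure. Faÿ and Soulier (2001) use Edgeworth expansions for i.i.d. variables with a smooth law. Davis and Mikosch (1999) and Lin and Liu (2009) study the largest coefficient. Barrera and Manrique (2022) study the smallest one for i.i.d. entries, and Cook and Nguyen (2021) the minimum modulus over all frequencies. For Gaussian white noise, the coefficients are exactly independent.

We prove that the cloud can be smoothed at every scale at which an independent sample can, under a finite variance and either of two weak mixing conditions. Under $\beta$-mixing, with no rate, we prove that its spatially averaged microscopic statistics are also those of an independent sample. To our knowledge, neither statement was available for dependent non-Gaussian series.

Our assumptions give no rate in the central limit theorem, so the smoothing must come from another source. In the $\beta$-mixing case it comes from stationarity. Shifting a block of observations rotates its Fourier transform without changing the law of the block. A bounded number of such random rotations carries an anti-concentration bound from one sample size to the next with no loss in the constant. The argument combines an $L^2$ bound and a supremum bound on characteristic functions, as in classical local limit theorems. It tolerates one bad block at each step, as in the multiscale analysis originating with Fröhlich and Spencer (1983). The $\alpha$-mixing case needs a separate argument, in which the first observations translate whole frequency bands at once.

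Section 2 gives the setting and Section 3 the results. Section 4 contains illustrations and Section 5 some concluding remarks. The proofs are in Section 6.

## 2 General setting and notations

Let $(Y_t,\,t\in\mathbb Z)$ be a strictly stationary real process. Its strong mixing coefficients are
$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Y_t,t\le0),\ B\in\sigma(Y_t,t\ge k)\}.$$
The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ and the product of their laws. Set
$$T_N(\omega)=\sum_{t=0}^{N-1}Y_te^{it\omega},\qquad \omega_j=\frac{2\pi j}n,\qquad Z_j=\frac{T_n(\omega_j)}{\sqrt n},\qquad 1\le j\le m=\Big\lfloor\frac{n-1}2\Big\rfloor .$$
The $Z_j$, their conjugates, and one or two real numbers are the eigenvalues of the circulant matrix with first row $n^{-1/2}(Y_0,\dots,Y_{n-1})$. Centering the series does not change the $Z_j$, so we take $\mathbb EY_0=0$.

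The observations are $X_j=(\arg Z_j,|Z_j|)$, with $\arg0=0$. They lie on the flat cylinder $\mathcal M=\mathbb S^1\times\mathbb R$, with geodesic distance $d$. Its volume density is $1$ and its injectivity radius is $\pi$. For $0<h<\pi$, Pelletier's estimator is therefore
$$\widehat f_{n,h}(x)=\frac1{mh^2}\sum_{j=1}^mK\Big(\frac{d(x,X_j)}h\Big).$$

### Assumptions

**H1:** $0<\operatorname{Var}Y_0<\infty$.

**H2:** $\beta(k)\to0$.

**H3:** $\alpha(k)(\log k)^b\to0$ for every $b>0$.

**H4:** $K:[0,\infty)\to[0,\infty)$ is measurable, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^2}K(|x|)\,dx=1$.

### Comments on these assumptions

1. **H2** and **H3** are alternatives. **H3** holds if $\alpha(k)\le Ck^{-\nu}$ for some $\nu>0$.

2. Either condition makes the remote past trivial. Under **H1** the process is then purely nondeterministic. By Kolmogorov's theorem (see Brockwell and Davis (1991), Chapter 5), it has a spectral density $S$ that is positive almost everywhere. We normalize it by $\mathbb EY_0Y_t=(2\pi)^{-1}\int_{-\pi}^\pi e^{it\omega}S(\omega)\,d\omega$.

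With $\gamma_s(z)=(\pi s)^{-1}e^{-|z|^2/s}$, the limiting densities on $\mathbb C$ and on $\mathcal M$ are
$$p(z)=\frac1\pi\int_0^\pi\gamma_{S(\omega)}(z)\,d\omega,\qquad f(\theta,a)=a\,p(ae^{i\theta})\,\mathbf 1_{\{a>0\}}.$$

## 3 Asymptotic results

### 3.1 Consistency

**Theorem 3.1** *Assume **H1**, **H4**, and either **H2** or **H3**. For a sequence $h_n\in(0,\pi)$,*
$$\mathbb E\int_{\mathcal M}|\widehat f_{n,h_n}-f|\longrightarrow0\quad\text{if and only if}\quad h_n\to0\ \text{ and }\ nh_n^2\to\infty .$$
*Moreover, if $h_n\le h_n'\to0$ and $nh_n^2\to\infty$, then $\mathbb E\sup_{h_n\le h\le h_n'}\|\widehat f_{n,h}-f\|_1\to0$.*

This is the criterion of Devroye (1983) for independent samples in dimension two. The last assertion covers every data-driven bandwidth in $[h_n,h_n']$.

### 3.2 Poisson statistics

Let $\Xi_{n,z}=\sum_{j\le m}\delta_{\sqrt n(Z_j-z)}$ be the cloud magnified around $z$. Let $\Pi_\lambda$ be a planar Poisson process of intensity $\lambda$.

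**Theorem 3.2** *Assume **H1** and **H2**. For every $g\in L^1(\mathbb C)$ and every continuous $u:\mathbb C\to[0,\infty)$ with compact support,*
$$\int g(z)\exp\Big(-\int u\,d\Xi_{n,z}\Big)dz\longrightarrow\int g(z)\exp\Big(-\frac{p(z)}2\int(1-e^{-u})\Big)dz\tag{3.1}$$
*in probability.*

Thus a single realization of the cloud, viewed from a random location $z$, is asymptotically distributed as $\Pi_{p(z)/2}$.

**Corollary 3.3** *Assume **H1** and **H2**. The following limits hold in probability.*

*(i) If $K$ is continuous and satisfies **H4**, and $mh_n^2\to c\in(0,\infty)$, then*
$$\|\widehat f_{n,h_n}-f\|_1\longrightarrow\int_{\mathcal M}\mathbb E\Big|\frac1c\sum_{y\in\Pi_{cf(x)}}K(|y|)-f(x)\Big|\,dx .$$

*(ii) For every $r>0$,*
$$\frac1m\#\Big\{j:\ \min_{k\ne j}|Z_j-Z_k|>\frac r{\sqrt n}\Big\}\longrightarrow\int p(z)\,e^{-\pi r^2p(z)/2}\,dz .$$

## 4 Illustrations

**Discrete and slowly mixing series.** For independent fair signs, $f(\theta,a)=\pi^{-1}ae^{-a^2}$ for $a>0$. All the results apply, although each $Z_j$ has finite support. They also apply to every nonconstant square-integrable function of a stationary aperiodic Harris recurrent Markov chain, because such chains satisfy **H2** (Bradley (2007)).

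**Reading a phase–amplitude plot.** The limit $f$ does not depend on the phase. It depends on the process only through the distribution of $S(U)$, with $U$ uniform on $(0,\pi)$. A phase pattern that persists in $L^1$ at bandwidths allowed by Theorem 3.1 is therefore incompatible with its assumptions on the series.

## 5 Conclusion

Under **H1** and either mixing condition, phase–amplitude data admit exactly the same consistent bandwidths as an independent sample. Under **H2** the agreement extends to the spatially averaged statistics at the scale of individual points. We obtain no rates of convergence and no Poisson limit at a prescribed location. We do not know whether Theorem 3.2 holds under **H3**, or whether $\alpha(k)\to0$ suffices for Theorem 3.1.

## References

Abdillahi Isman, M., Nefzi, W., Mbaye, P., Khardani, S. and Yao, A.-F. Kernel density estimation for a stochastic process with values in a Riemannian manifold.

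Barrera, G. and Manrique, P. (2022). The asymptotic distribution of the condition number for random circulant matrices. *Extremes*, 25.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bose, A., Hazra, R. S. and Saha, K. (2009). Limiting spectral distribution of circulant type matrices with dependent inputs. *Electron. J. Probab.*, 14.

Bose, A. and Mitra, J. (2002). Limiting spectral distribution of a special circulant. *Statist. Probab. Lett.*, 60.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*. Springer.

Chen, Z.-G. and Hannan, E. J. (1980). The distribution of periodogram ordinates. *J. Time Ser. Anal.*, 1.

Cook, N. A. and Nguyen, H. H. (2021). Universality of the minimum modulus for random trigonometric polynomials. *Discrete Analysis*.

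Davis, R. A. and Mikosch, T. (1999). The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.*, 27.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, 11.

Faÿ, G. and Soulier, P. (2001). The periodogram of an i.i.d. sequence. *Stochastic Process. Appl.*, 92.

Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients. *Ann. Statist.*, 8.

Fröhlich, J. and Spencer, T. (1983). Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Comm. Math. Phys.*, 88.

Lin, Z. and Liu, W. (2009). On maxima of periodograms of stationary processes. *Ann. Statist.*, 37.

Meckes, M. W. (2009). Some results on random circulant matrices. arXiv:0902.2472.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.*, 38, 2009–2022.

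Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73, 297–304.

Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.*, 4.

## 6 Proofs

We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $\widehat\sigma(\xi)=\int e^{i\langle\xi,x\rangle}d\sigma(x)$. A function evaluated at a tuple of frequencies denotes the vector of its values. Fix a smooth radial probability density $\chi$ on $\mathbb C$ that is positive exactly on the open unit disc. Put $\chi_r=r^{-2}\chi(\cdot/r)$ and $\mu_n=m^{-1}\sum_j\delta_{Z_j}$.

We use three published results.

* **Peligrad and Wu (2010), Theorem 2.1 and Example 3.1.** Assume **H1** and $\alpha(k)\to0$. For almost every $\lambda$, the variable $T_N(\lambda)/\sqrt N$ converges in law to the density $\gamma_{S(\lambda)}$, and $\mathbb E|T_N(\lambda)|^2/N\to S(\lambda)$.
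* **Volkonskii and Rozanov (1959).** If $U_1,\dots,U_J$ have modulus at most $1$ and depend on time intervals at mutual distance at least $L$, then $|\mathbb E\prod U_s-\prod\mathbb EU_s|\le16J\alpha(L)$.
* **Berbee (1979).** On an enlarged probability space, the restrictions of the process to $J$ such intervals coincide with mutually independent copies of themselves, with probability at least $1-J\beta(L)$.

### 6.1 Gaussian approximation on a large set of frequencies

Let $T_N^0$ be the transform $T_N$ of standard Gaussian white noise.

**Lemma 6.1** *Assume **H1** and $\alpha(k)\to0$, and let $\varepsilon>0$. There is a compact set $E\subset(0,\pi)\setminus\pi\mathbb Q$ of measure at least $\pi-\varepsilon$, on which $S$ is continuous and positive, with the following properties. Let $E_N=\{\lambda:\operatorname{dist}(\lambda,E)\le10/N\}$. Let $\widetilde S$ be a uniformly continuous extension of $S|_E$ to $\mathbb R$, bounded away from $0$ and $\infty$.*

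*(a) For $\lambda\in E_N$ and $k=0,1,2$, the derivatives of $T_N$ satisfy $\|T_N^{(k)}(\lambda)\|_{L^2(\mathbb P)}\le CN^{k+1/2}$.*

*(b) For each $k$, the bounded Lipschitz distance between the laws of $N^{-1/2}(T_N(\lambda_l))_{l\le k}$ and $N^{-1/2}(\widetilde S(\lambda_l)^{1/2}T_N^0(\lambda_l))_{l\le k}$ tends to $0$, uniformly on $E_N^k$.*

*Proof.* Let $D_N(x)=\sum_{0\le t<N}e^{itx}$. For almost every $\lambda$, the Peligrad–Wu limit holds in quadratic Wasserstein distance, and the Fejér–Lebesgue theorem gives
$$\frac1N\int_{-\pi}^\pi|D_N(\lambda-x)|^2\,|S(x)-S(\lambda)|\,dx\to0.\tag{6.1}$$
By the theorems of Egorov and Lusin, we can choose $E$ so that both limits are uniform on $E$. The variables $|T_N(\lambda)|^2/N$, for $\lambda\in E$ and $N\ge1$, are then uniformly integrable. For $\lambda'\in E$, Abel summation gives
$$\Big\|\sum_{t<N}c_tY_te^{it\lambda'}\Big\|_2\le C\sqrt N\Big(\max|c_t|+\sum|c_{t+1}-c_t|\Big).\tag{6.2}$$
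Taking $\lambda'\in E$ nearest to $\lambda$ and $c_t=t^ke^{it(\lambda-\lambda')}$ proves (a).

For (b), choose $J\to\infty$ with $J\le N^{1/8}$ and $J\alpha(\lfloor\sqrt N\rfloor)\to0$. Divide $[0,N)$ into $J$ blocks of equal length $N'$, separated by gaps of length between $\sqrt N$ and $C\sqrt N$. By (a), the gaps contribute $O(JN^{1/4})=o(\sqrt N)$ in $L^2$.

On each block, keep the phase at its initial time and replace $\lambda_l$ by a nearest point $\lambda_l'\in E$. By (6.2) this costs $O(\sqrt{N'}/J)$ per block, hence $o(\sqrt N)$ in total. The Volkonskii–Rozanov inequality allows us to treat the blocks as independent. Uniform integrability gives Lindeberg's condition.

It remains to compare covariances. For $\lambda,\lambda'\in E\cup(-E)$,
$$\mathbb E\,T_{N'}(\lambda)T_{N'}(\lambda')=\frac1{2\pi}\int_{-\pi}^\pi D_{N'}(\lambda+x)D_{N'}(\lambda'-x)S(x)\,dx .$$
By (6.1), the inequality $|\sqrt s-\sqrt{s'}|^2\le|s-s'|$ and Cauchy–Schwarz, replacing $S(x)$ by $\sqrt{S(\lambda)S(\lambda')}$ costs $o(N')$ uniformly. This produces the covariances of the white noise vector, to which the same reductions apply. Both vectors thus have the same limit along every subsequence on which their covariances converge. This proves (b). ∎

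The covariances of $T_N^0$ are determined by $D_N(\lambda_l\pm\lambda_{l'})$. The coordinates in (b) are therefore asymptotically independent, with densities $\gamma_{\widetilde S(\lambda_l)}$, in two cases: when $N\min_{l\ne l'}|\lambda_l-\lambda_{l'}|\to\infty$, and when the $\lambda_l$ are distinct multiples of $2\pi/N$.

Define
$$F_n=\{j\le m:\operatorname{dist}(\omega_j,E)\le\pi/n\},\qquad\mu_n^E=\frac1m\sum_{j\in F_n}\delta_{Z_j},\qquad p_E=\frac1\pi\int_E\gamma_{S(\omega)}\,d\omega .$$
The function $p_E$ is bounded and $\|p-p_E\|_1\le\varepsilon$. For large $n$, the intervals of length $2\pi/n$ centered at the $\omega_j$, $j\in F_n$, cover $E$ and lie in its $2\pi/n$-neighbourhood. Hence $m^{-1}\sum_{F_n}\delta_{\omega_j}$ converges weakly to $\pi^{-1}\mathbf 1_E\,d\omega$. Pairwise asymptotic independence and Chebyshev's inequality give
$$\mu_n^E\to p_E(z)\,dz\quad\text{weakly, in probability.}\tag{6.3}$$

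### 6.2 Random rotations and anti-concentration

In Sections 6.2 and 6.3 we assume **H1** and **H2**.

Let $J\ge2$, $L\ge1$ and $N\ge6JL$ be integers. Put $t_s=(s-1)\lfloor N/J\rfloor$ and $N'=\lfloor N/J\rfloor-2L\ge N/(2J)$. Apply Berbee's coupling to the intervals $[t_s,t_s+N'+L)$, $1\le s\le J$, and call $\mathcal C$ the event that it succeeds.

Let $U_1,\dots,U_J$ be uniform on $\{0,\dots,L-1\}$, independent of each other and of everything else. The *$s$-th block* consists of the $N'$ consecutive values of the $s$-th copy that start at offset $U_s$. Given $U_s$, it has the law of $(Y_0,\dots,Y_{N'-1})$, by stationarity. Consequently **the $J$ blocks and the $J$ offsets are mutually independent**.

Let $W_s$ be the transform $T_{N'}$ of the $s$-th block, and set
$$V(\lambda)=N^{-1/2}\sum_{s=1}^Je^{i(t_s+U_s)\lambda}W_s(\lambda).$$
The times not covered by the blocks lie in a deterministic set $\mathcal T$ with $|\mathcal T|\le4JL$. On $\mathcal C$ we therefore have
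$$T_N(\lambda)=\sqrt N\,V(\lambda)+\sum_{t\in\mathcal T}c_te^{it\lambda},\qquad\sum_{t\in\mathcal T}|c_t|\le\Sigma:=\sum_{t\in\mathcal T}|Y_t|,\tag{6.4}$$
where the $c_t$ do not depend on $\lambda$ and $\mathbb E\Sigma\le CJL$.

For fixed $J$ and $L$, Lemma 6.1(b) also holds with $V$ in place of $T_N/\sqrt N$. To see this, condition on the offsets and apply the lemma to each block. Hence (6.3) holds for the points $V(\omega_j)$ when $N=n$.

The next lemma measures the effect of one random offset.

**Lemma 6.2** *Let $D=2k$ and $B,\Lambda\ge1$. Let $\sigma$ be a measure of mass at most $1$ on $\mathbb C^k$, with $\int|x|\,d\sigma\le C_1$, that gives mass at most $\Lambda B^{-D}$ to every ball of radius $1/B$. Let $O=\operatorname{diag}(e^{i\lambda_l})$, and suppose that*
$$H|e^{iu\lambda_l}-1|\ge2\qquad(l\le k,\ \ u=1,\dots,L-1).\tag{6.5}$$
*Then $\phi(\xi)=L^{-1}\sum_{u=0}^{L-1}\widehat\sigma(O^{-u}\xi)$ satisfies*
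$$\int_{|\xi|\le B}|\phi|^2\le C\Lambda,\qquad\sup_{H\le|\xi|\le B}|\phi(\xi)|\le C(\Lambda/L)^{1/(D+2)},$$
*where $C$ depends only on $k$ and $C_1$.*

*Proof.* Let $\kappa$ be the uniform probability density on the centered ball of radius $1/(4B)$. Then $|\widehat\kappa|\ge1/2$ on $\{|\xi|\le2B\}$, and $\|\sigma*\kappa\|_2^2\le\|\sigma*\kappa\|_\infty\le C\Lambda$. By Plancherel's identity, $\int_{|\xi|\le2B}|\widehat\sigma|^2\le C\Lambda$. This gives the first bound.

Since $\widehat\sigma$ is $C_1$-Lipschitz and bounded by $1$,
$$|\widehat\sigma(\zeta)|^{D+2}\le C\int_{|\zeta'-\zeta|<1}|\widehat\sigma(\zeta')|^2d\zeta'.$$
For $H\le|\xi|\le B$, the open unit balls centered at the points $O^{-u}\xi$ are disjoint, by (6.5). Thus $\sum_u|\widehat\sigma(O^{-u}\xi)|^{D+2}\le C\Lambda$. Jensen's inequality gives the second bound. ∎

Because $E$ is compact and avoids $\pi\mathbb Q$, there is $H=H(L)\ge1$ such that (6.5) holds on $E_N$ for all large $N$.

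**Proposition 6.3** *Fix integers $q,b\ge1$ and $\delta>0$. There is a constant $M$ with the following property. For every $N$ and every finite $F\subset E_N$, one can construct, on an enlarged probability space, a random set $G\subset F$ such that $\mathbb P(\lambda\notin G)\le\delta$ for all $\lambda\in F$, and*
$$\sup_{x\in\mathbb C^k}\mathbb P\big(\boldsymbol\lambda\in G^k,\ |N^{-1/2}T_N(\boldsymbol\lambda)-x|\le1/B\big)\le MB^{-2k}\tag{6.6}$$
*whenever $k\le q$, the coordinates of $\boldsymbol\lambda\in F^k$ are at mutual distance at least $\rho$, and $1\le B\le\min\{(N\rho)^b,\sqrt N\}$.*

*Proof.* Call $B$ *admissible* if $1\le B\le R^{-1}\min\{(N\rho)^b,\sqrt N\}$, for a constant $R$ to be chosen. It suffices to prove (6.6) for admissible $B$, since the general case follows on multiplying $M$ by $R^{2q}$. Take $J=q+3$. We may assume $\delta\le J^{-2}$.

*Choice of constants.* For each $D=2k\le2q$, fix a Schwartz function $\varphi\ge0$ on $\mathbb R^D$ such that $\varphi\ge1$ on the ball of radius $1+\sqrt q$ and $\widehat\varphi$ is supported in the unit ball. Let
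$$M=2+\max_{k\le q}\,(\pi\inf\widetilde S)^{-k}\int\varphi,\qquad\Lambda=M(2J)^{2qb}.$$
We will choose $L$ large, then $H=H(L)$, then $H'\ge\max\{H,(2J)^b\}$ large, and finally $R$ large.

If an admissible $B$ exists, then $N\ge R^2$ and $N\rho\ge R^{1/b}$. For $R$ large, asymptotic independence therefore gives
$$B_0^D\,\mathbb E\varphi(B_0(\mathsf V-x))\le M-1\qquad(x\in\mathbb C^k,\ 1\le B_0\le H'),\tag{6.7}$$
both for $\mathsf V=N^{-1/2}T_N(\boldsymbol\lambda)$ and for $\mathsf V=V(\boldsymbol\lambda)$. Indeed, these test functions are uniformly bounded and uniformly Lipschitz, and their Gaussian expectations are at most $M-2$.

*Construction of $G$.* We use induction on $N$. If $N<R^2$, no $B$ is admissible and we take $G=F$.

Otherwise use (6.4). Since $F\subset E_{N'}$, the induction hypothesis attaches a set $G_s\subset F$ to each block. We draw $G_s$ from its conditional law given that block, with fresh randomness. The pairs $(W_s,G_s)$ and the offsets remain mutually independent.

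On $\mathcal C\cap\{\Sigma\le R\}$, let $G$ be the set of frequencies that belong to all but at most one of the $G_s$. Off this event, let $G=\emptyset$. For $L$ and then $R$ large,
$$\mathbb P(\lambda\notin G)\le J\beta(L)+CJL/R+\tbinom J2\delta^2\le\delta.$$

*Proof of (6.6).* For admissible $B\le H'$, use (6.7). Now let $B>H'$ be admissible. Then $B/(2J)^b$ is admissible for $N'$. Let $\sigma_s$ be the law of $N^{-1/2}O^{t_s}W_s(\boldsymbol\lambda)$ restricted to the event $\{\boldsymbol\lambda\in G_s^k\}$. By the induction hypothesis and Lemma 6.1(a), $\sigma_s$ satisfies the assumptions of Lemma 6.2 with our $B$ and $\Lambda$.

Let $A$ be the event that each $\lambda_l$ is missing from at most one $G_s$, and let $\Phi(\xi)=\mathbb E\mathbf 1_Ae^{i\langle\xi,V(\boldsymbol\lambda)\rangle}$. Split $A$ according to which frequency is missing from which set. There are at most $(J+1)^q$ patterns, and the contribution of each factorizes over $s$. In every pattern, at least three of the sets $G_s$ contain all $k$ frequencies. The corresponding factors are functions $\phi$ as in Lemma 6.2, and the other factors are bounded by $1$. Using the $L^2$ bound for two factors and the supremum bound for the third, we get
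$$\int_{H\le|\xi|\le B}|\Phi|\le C\Lambda(\Lambda/L)^{1/(D+2)}.$$

Put
$$I(B)=B^D\,\mathbb E\big[\mathbf 1_A\varphi(B(V(\boldsymbol\lambda)-x))\big]=(2\pi)^{-D}\int\widehat\varphi(-\xi/B)\Phi(\xi)e^{-i\langle\xi,x\rangle}d\xi .$$
Splitting the integrals at $|\xi|=H$ gives
$$|I(B)-I(H')|\le CH^{D+1}/H'+C\Lambda(\Lambda/L)^{1/(D+2)}.$$
Here $C$ and $\Lambda$ do not depend on $L$, $H'$ or $R$. We choose $L$ and then $H'$ so that the right side is at most $1$. By (6.7), $I(B)\le M$.

Finally, on $\{\boldsymbol\lambda\in G^k\}$ the event $A$ occurs, and (6.4) gives
$$|N^{-1/2}T_N(\boldsymbol\lambda)-V(\boldsymbol\lambda)|\le\sqrt q\,R/\sqrt N\le\sqrt q/B.$$
The probability in (6.6) is thus at most $B^{-D}I(B)\le MB^{-D}$. ∎

### 6.3 Proof of Theorem 3.2

Put $v=1-e^{-u}$ and $\bar v=\int v$. The left side of (3.1) is
$$\int g(z)\prod_j\big(1-v(\sqrt n(Z_j-z))\big)\,dz.$$
For numbers in $[0,1]$ we have $|\prod a_j-\prod a_j'|\le\sum|a_j-a_j'|$. By approximation in $L^1$, first of $g$ and then of $v$, we may therefore assume that $g\ge0$ and $0\le v\le1$ are smooth with compact support. The same inequality shows that deleting $\eta n$ points, or moving every point by at most $\eta/\sqrt n$, changes the integral by at most $C(g,v)\eta$.

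Fix $\varepsilon$ and the set $E$, and fix an integer $Q\ge1$. Set $q=b=4Q$ and $J=2+5Q(4Q+2)$. Then fix $\delta$, $L$, $\tau$ and $\eta$, in this order. The constants $C$ below do not depend on $L,\tau,\eta$ or $n$. The symbols $O$ and $o$ refer to $n\to\infty$ with all parameters fixed.

Use (6.4) with $N=n$ and write $V_j=V(\omega_j)$. Identify $j$ with $\omega_j$. Attach to the blocks sets $G_s\subset F_n$ given by Proposition 6.3, independently as above, and put $G=\bigcap_sG_s$. Then $\mathbb P(j\notin G)\le J\delta$ for $j\in F_n$.

Let $\mathbf j$ consist of $k\le q$ indices at mutual distance at least $\Delta$. By Proposition 6.3, the measures $\sigma_s$ associated with $\mathbf j$ give mass at most $CB^{-2k}$ to balls of radius $1/B$, for $1\le B\le\min\{\Delta^b,\sqrt n\}$. Conditioning on the offsets and on all blocks but the first, we obtain, for the same $B$,
$$\sup_x\mathbb P(\mathbf j\in G^k,\ |V_{\mathbf j}-x|\le1/B)\le CB^{-2k}.\tag{6.8}$$
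Call a tuple *spread* if its indices are at mutual distance greater than $\Delta_n=n^{1/(2b)}$. For spread tuples we may take $B=\sqrt n$.

**Step 1: nearby frequencies do not cluster.** Fix a disc $\mathcal D\supset\operatorname{supp}g$ and a number $r$, large in terms of $L$, $Q$ and $v$. Consider the indices $j\in G$ with $|V_j-z|\le r/\sqrt n$. Let $\mathsf N(z)$ be their number. Let $\Delta(z)$ be the largest difference not exceeding $\Delta_n$ between two of them, or $0$ if there is none.

For $1\le\Delta\le\Delta_n$, the expected area of $\{z\in\mathcal D:\Delta(z)=\Delta\}$ is at most
$$\frac{\pi r^2}n\sum_j\mathbb P\big(j,j+\Delta\in G,\ \operatorname{dist}(V_j,\mathcal D)\le1,\ |V_j-V_{j+\Delta}|\le2r/\sqrt n\big)$$
when $n$ is large. Take $B=\Delta^b$. The relevant subset of $\mathbb C^2$ is covered by $O(B^2)$ balls of radius $1/B$. By (6.8), the display is $O(\Delta^{-2b})$, uniformly in $\Delta$. For each fixed $\Delta$ it tends to $0$, by asymptotic independence. Hence $\mathbb E\int_{\mathcal D}\Delta(z)^q\,dz=O(1)$, and the expected area of $\{z\in\mathcal D:\Delta(z)>0\}$ tends to $0$.

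Let $\mathsf N'(z)$ be the size of a largest spread subfamily of the indices counted by $\mathsf N(z)$. By (6.8), $\mathbb E\binom{\mathsf N'(z)}q=O(1)$, uniformly in $z$. By maximality, $\mathsf N(z)\le(2\Delta(z)+1)\mathsf N'(z)$. Two applications of Cauchy–Schwarz now give
$$\mathbb E\int_{\mathcal D}\mathsf N^{2Q}=O(1),\qquad\mathbb E\int_{\mathcal D}\mathsf N(z)^Q\,\mathbf 1_{\{\Delta(z)>0\}}\,dz=o(1).\tag{6.9}$$

**Step 2: correlations, uniformly over the remainder in (6.4).** Partition $F_n$ into $O(1)$ deterministic classes, on each of which every function $j\mapsto e^{it\omega_j}$, $t\in\mathcal T$, varies by at most $\eta/L^2$. On the event $\mathcal A=\mathcal C\cap\{\Sigma\le L^2\}$, there are random numbers $y_c$, one for each class $c$, such that
$$|y_c|\le L^2,\qquad|\sqrt n(Z_j-V_j)-y_c|\le\eta\quad(j\in c).\tag{6.10}$$
For $1\le k\le Q$, classes $\mathbf c=(c_1,\dots,c_k)$ and $x,y\in\mathbb C^k$, define
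$$\psi_y(x)=\int g(z)\Big[\prod_{l\le k}v(\sqrt n(x_l-z)+y_l)-\prod_{l\le k}\frac{\bar v}n\chi_\tau(x_l-z)\Big]dz,$$
$$\mathsf D_{\mathbf c}(y)=\sum_{\substack{\mathbf j\in c_1\times\dots\times c_k\\ \mathbf j\text{ spread}}}\mathbf 1_{\{\mathbf j\in G^k\}}\,\psi_y(V_{\mathbf j}),\qquad\pi_{\mathbf c}=\prod_{l\le k}\frac{|c_l|}n .$$
Let $\partial$ be any derivative in $y$ of order between $0$ and $k+1$. We claim that, if $\tau$ is small in terms of $L$,
$$\mathbb E|\partial\mathsf D_{\mathbf c}(y)|^2\le CL^{-5Q}\pi_{\mathbf c}^2+o(1),\tag{6.11}$$
uniformly for $\max_l|y_l|\le L^2+1$. Expand the square as a sum over $(\mathbf j,\mathbf j')$.

Suppose first that the $2k$-tuple $(\mathbf j,\mathbf j')$ is spread. We have
$$n^k\widehat\psi_y(\xi)=\widehat g\Big(\sum_l\xi_l\Big)\Big[\prod_l\widehat v(\xi_l/\sqrt n)e^{-i\langle\xi_l,y_l\rangle/\sqrt n}-\prod_l\bar v\,\widehat\chi(\tau\xi_l)\Big].$$
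For $n\ge\tau^{-2}$ and every $A$, it follows that $n^k|\partial\widehat\psi_y(\xi)|\le C_A(1+|\xi|/\sqrt n)^{-A}$. On $\{|\xi|\le H\}$, with $H=H(L)$, the same quantity is at most $CH\tau+o(1)$.

Let $\Phi$ be the Fourier transform of the law of $(V_{\mathbf j},V_{\mathbf j'})$ restricted to $\{(\mathbf j,\mathbf j')\in G^{2k}\}$. It is a product of $J$ factors. For each integer $\ell\ge0$, Lemma 6.2 applies to all of them, with $D=4k$, $B=2^\ell\sqrt n$ and $\Lambda=C2^{\ell D}$. Hence
$$\int_{H\le|\xi|\le2^\ell\sqrt n}|\Phi|\le C2^{C\ell}L^{-(J-2)/(4Q+2)}=C2^{C\ell}L^{-5Q}.$$
Apply Fourier inversion and sum over $\ell$, with $A$ large. The expectation of the term $(\mathbf j,\mathbf j')$ is at most
$$n^{-2k}\big(CL^{-5Q}+CH^{4Q+2}\tau^2+o(1)\big)$$
in absolute value. There are at most $n^{2k}\pi_{\mathbf c}^2$ such terms, which is consistent with (6.11) for small $\tau$.

In each remaining term, some index of $\mathbf j$ is within $\Delta_n$ of some index of $\mathbf j'$. For $j\in G$, let $a_j$ be the sum of $|\partial\psi_y(V_{\mathbf j})|$ over the tuples in $G^k$ that contain $j$. The remaining terms total at most
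$$\sum_{|j-j'|\le\Delta_n}a_ja_{j'}\le3\Delta_n\sum_ja_j^2.$$
Moreover,
$$a_j\le O(1/n)+O(1)\int_{\mathcal D}\mathbf 1_{\{|V_j-z|\le r/\sqrt n\}}\mathsf N(z)^{k-1}dz .$$
By Cauchy–Schwarz, $\sum_ja_j^2\le O(1/n)\big(1+\int_{\mathcal D}\mathsf N^{2k-1}\big)$. By (6.9), these terms contribute $O(\Delta_n/n)$ in expectation. This proves (6.11).

Sobolev's inequality on unit balls of $\mathbb R^{2k}$ bounds the supremum of $|\mathsf D_{\mathbf c}|^2$ over $\max|y_l|\le L^2$ by $C\sum_\partial\int|\partial\mathsf D_{\mathbf c}|^2$. The integral is over $\max|y_l|\le L^2+1$, a region of volume at most $CL^{4Q}$. There are $O(1)$ classes and $\sum_{\mathbf c}\pi_{\mathbf c}\le1$, so
$$\sum_{\mathbf c}\mathbb E\sup_{\max|y_l|\le L^2}|\mathsf D_{\mathbf c}(y)|\le CL^{-Q/2}+o(1).\tag{6.12}$$

**Step 3: inclusion–exclusion.** On $\mathcal A$, put $v_j(z)=v(\sqrt n(V_j-z)+y_c)$ for $j\in G\cap c$. Let $e_k(z)$ be the $k$-th elementary symmetric polynomial in these numbers. Put also
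$$\kappa_n(z)=\frac{\bar v}n\sum_{j\in G}\chi_\tau(V_j-z).$$
In $\int g\,(k!\,e_k-\kappa_n^k)$, the spread tuples are controlled by (6.12). The other tuples contribute $o(1)$ in expectation to the first term, by (6.9), and $O(\Delta_n/n)$ to the second. Thus
$$\mathbb E\,\mathbf 1_{\mathcal A}\Big|\int g\,(k!\,e_k-\kappa_n^k)\Big|\le CL^{-Q/2}+o(1)\qquad(k\le Q).$$
The inequalities of Bonferroni and Taylor give
$$\Big|\prod_{j\in G}(1-v_j)-\sum_{k<Q}(-1)^ke_k\Big|\le e_Q,\qquad\Big|e^{-\kappa_n}-\sum_{k<Q}\frac{(-\kappa_n)^k}{k!}\Big|\le\frac{\kappa_n^Q}{Q!}.$$
Let $\kappa_n'\ge\kappa_n$ be defined with $F_n$ in place of $G$. Then $\mathbb E\|\kappa_n'-\kappa_n\|_1\le\bar vJ\delta$. By (6.3) for the $V_j$, the function $\kappa'_n$ converges pointwise in probability, and boundedly, to $\frac{\bar v}2\,p_E*\chi_\tau$.

Combine these facts with (6.10) and the stability noted at the start of the proof. The upper limit of the expected absolute difference between the two sides of (3.1) is at most
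$$C_0\Big(\varepsilon+\frac{(\bar v\|p_E\|_\infty)^Q}{Q!}+J\delta+J\beta(L)+\frac JL+\|p_E*\chi_\tau-p_E\|_1+\eta\Big)+CL^{-Q/2},$$
where $C_0$ depends only on $g$, $v$ and $\mathbb E|Y_0|$. Let $\eta\to0$, $\tau\to0$, $L\to\infty$, $\delta\to0$, $Q\to\infty$ and $\varepsilon\to0$, in this order. ∎

### 6.4 The local law

Theorem 3.1 will follow from the next statement.

**Proposition 6.4** *Under **H1** and either **H2** or **H3**,*
$$\inf_{r>0}\ \limsup_{n\to\infty}\ \mathbb E\|\mu_n*\chi_{r/\sqrt n}-p\|_1=0 .$$

*Proof under **H2**.* Let
$$p_n(z)=2\int\chi_r\,d\Xi_{n,z}=\frac{2m}n\,\mu_n*\chi_{r/\sqrt n}(z).$$
By Theorem 3.2,
$$\int p\,(e^{-p_n}-e^{-p})^2\to\int p\,\big(e^{-a_2p}-2e^{-(1+a_1)p}+e^{-2p}\big)$$
in probability, where $a_k=\frac12\int(1-e^{-2k\chi_r})$. As $r\to\infty$ we have $a_k\to k$, so the limit tends to $0$. Hence $p_n\to p$ in measure for $\mathbb P\otimes p(z)dz$, as $n\to\infty$ and then $r\to\infty$. The result follows from $2m/n\to1$ and the identity $\|p'-p\|_1=2\int p\,(1-p'/p)_+$, valid for every probability density $p'$. ∎

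For the rest of this subsection we assume **H1** and **H3**, and fix $\varepsilon$ and $E$.

**Lemma 6.5** *For every $b>0$ there is a constant $C$ such that, if $N\ge2$, $\lambda,\lambda'\in E_N$, $N|\lambda-\lambda'|\ge2\pi$ and $|\xi|\le(\log N)^b$, then*
$$\big|\mathbb E\exp\big(i\langle\xi,T_N(\lambda)-T_N(\lambda')\rangle/\sqrt N\big)\big|\le Ce^{-c|\xi|^2}+C(\log N)^{-b},$$
*where $c>0$.*

*Proof.* We may assume that $|\xi|\ge1$ and that $N$ is large. Use $J=\lceil|\xi|^2\rceil$ equal blocks separated by gaps of order $\sqrt N$. Removing the gaps and factorizing costs $O\big(|\xi|JN^{-1/4}+J\alpha(\lfloor\sqrt N\rfloor)\big)$, which is $O((\log N)^{-b})$ by **H3**.

By Lemma 6.1(b), the factor of a block $I$ equals $e^{-\sigma_I}+o(1)$, uniformly, where
$$\sigma_I=\frac{|\xi|^2}{4N}\sum_{t\in I}\big|\widetilde S(\lambda)^{1/2}e^{it\lambda}-\widetilde S(\lambda')^{1/2}e^{it\lambda'}\big|^2\le C.$$
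Each summand is at least $c|1-e^{it(\lambda-\lambda')}|^2$, and
$$\sum_{t<N}|1-e^{it(\lambda-\lambda')}|^2\ge2N-\frac{2\pi}{|\lambda-\lambda'|}\ge N.$$
Hence $\sum_I\sigma_I\ge cJ$. A fixed proportion of the factors therefore have modulus at most $1-c'$, with $c'>0$, and the others have modulus at most $1$. ∎

**Scales.** Let $s_0$ be a large integer, and define $s_*$ by $4^{s_*}\le n<4^{s_*+1}$. For $s\ge s_0$ set
$$r_s=2^ss^{-3},\qquad u_s=2^ss^{-1},\qquad\rho_s=4^{-s}s^{-15},\qquad\chi^s=\chi_{r_s}.$$
The constants below do not depend on $s$, $s_0$ or $n$.

Fix a smooth, real, even function $\vartheta$, supported in the unit disc, with $\widehat\vartheta(\xi)=1+O(|\xi|^{60})$. Rescale it in the same way as $\chi$. Define $\Theta^s=(\chi^s-\chi^{s+1})*\vartheta_{u_s}$, and define $\Psi^s$ by
$$\chi^s=\chi^{s+1}+\Theta^s+\Psi^s.\tag{6.13}$$
Since $\chi^s-\chi^{s+1}$ has integral zero, $|\Theta^s|\le Cr_su_s^{-3}\mathbf 1_{\{|x|\le2u_s\}}$. Therefore
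$$|\Theta^s|\le Cs^{-2}\chi^{s'},\tag{6.14}$$
where $s'>s$ is the first index with $r_{s'}\ge4u_s$.

Both $\Psi=\Psi^s$ and $\Psi=\Psi^s*\Psi^s$ are supported in the disc of radius $2^s$. For every $A$ they satisfy
$$|\Psi|\le Cr_s^{-2},\qquad|\nabla\Psi|\le Cr_s^{-3},\qquad|\widehat\Psi(\xi)|\le C_A\frac{\min\{1,|u_s\xi|^{60}\}}{(1+r_s|\xi|)^A}.\tag{6.15}$$

**Thinning.** All indices now belong to $F_n$. Put $\zeta_j=\sqrt nZ_j$. For $s\le s_*$, put $\Gamma_s=T_{4^s}$ and $\zeta_j^s=\zeta_j-\Gamma_s(\omega_j)$.

Let $G^s=F_n$ for $s\ge s_*$. For $s<s_*$, obtain $G^s$ from $G^{s+1}$ by removing every $j$ for which there is $k\in G^{s+1}\setminus\{j\}$ with
$$|\omega_j-\omega_k|\le\rho_s\qquad\text{and}\qquad|\zeta_j^s-\zeta_k^s|\le2^s.\tag{6.16}$$
For $s\le s_*$, no two distinct elements of $G^s$ satisfy (6.16). At $s=s_*$ this holds because $\rho_{s_*}<2\pi/n$. The set $G^s$ and the points $\zeta^s_j$ are functions of $(Y_t)_{t\ge4^s}$.

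**Lemma 6.6** *Let $s_0\le s<s_*$, $\rho\ge\rho_s$, and $\Psi\in\{\Psi^s,\Psi^s*\Psi^s\}$. Let $\mathcal P$ be a deterministic set of pairs $(j,k)$ with $|\omega_j-\omega_k|\le\rho$. Then*
$$\Big|\mathbb E\sum_{(j,k)\in\mathcal P}\mathbf 1_{\{j,k\in G^s\}}\Psi(\zeta_j-\zeta_k)\Big|\le Cn\rho\,s^{21}.$$
*If also $|\omega_j-\omega_k|\ge2\pi4^{-s}$ on $\mathcal P$, the bound improves to $Cn\rho\,s^{-6}$.*

*Proof.* Partition the frequencies into intervals of length $\rho_s$. Those that contain some $\omega_j$, $j\in F_n$, lie in $E_{4^s}$. Fix two such intervals $I$ and $I'$. For a function $\gamma:I\cup I'\to\mathbb C$, let
$$\mathsf S(\gamma)=\sum_{\substack{(j,k)\in\mathcal P\\\omega_j\in I,\ \omega_k\in I'}}\mathbf 1_{\{j,k\in G^s\}}\Psi\big(\zeta_j^s-\zeta_k^s+\gamma(\omega_j)-\gamma(\omega_k)\big).$$
Let $w(\gamma)=2^{-s}\operatorname{diam}\gamma(I')$, let $n_I=\#\{j:\omega_j\in I\}$, and put $\mathsf u=n_Ir_s^{-2}$.

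The points $\zeta_k^s$ in this sum are $2^s$-separated. Each $j$ therefore occurs in at most $C(1+w(\gamma))^2$ nonzero terms, and
$$|\mathsf S(\gamma)|\le C\mathsf u\,(1+w(\gamma))^2.\tag{6.17}$$
By Lemma 6.1(a), $\mathbb Ew(\Gamma_s)^2\le Cs^{-30}$. The sum of $\mathsf u$ over the relevant pairs $(I,I')$ is at most $Cn(\rho/\rho_s)r_s^{-2}=Cn\rho s^{21}$. This proves the first bound. For the second we may take $I\neq I'$, and it suffices to show that
$$|\mathbb E\mathsf S(\Gamma_s)|\le C\mathsf u\,s^{-27}.$$

*Decoupling.* Compute $2^{-s}\Gamma_s$ and $8^{-s}\Gamma_s'$ at the midpoints of $I$ and $I'$, omitting the last $\lceil2^{s/2}\rceil$ terms of the sums. Replace these four numbers by $0$ if one of them exceeds $s^{15}$ in modulus. Otherwise round them to a grid of mesh $s^{-30}$. Let $\widetilde\Gamma$ be the function, affine on $I$ and on $I'$, with the resulting normalized values and slopes.

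The function $\widetilde\Gamma$ has at most $Cs^{360}$ possible values, and $w(\widetilde\Gamma)\le C$. By Lemma 6.1(a), replacement by $0$ has probability at most $Cs^{-30}$. The Taylor remainder, the rounding and the omitted terms have expected size at most $C2^ss^{-30}$. Hence
$$\mathbb E\min\{1,\|\Gamma_s-\widetilde\Gamma\|_\infty/r_s\}\le Cs^{-27}.$$
By (6.15) and the count leading to (6.17),
$$|\mathsf S(\Gamma_s)-\mathsf S(\widetilde\Gamma)|\le C\mathsf u\big(\min\{1,\|\Gamma_s-\widetilde\Gamma\|_\infty/r_s\}+w(\Gamma_s)^2\big).$$
The same estimates hold for a copy $(\Gamma^*,\widetilde\Gamma^*)$ of $(\Gamma_s,\widetilde\Gamma)$ that is independent of the series. Also,
$$|\mathbb E\mathsf S(\widetilde\Gamma)-\mathbb E\mathsf S(\widetilde\Gamma^*)|\le\sum_\gamma\big|\operatorname{Cov}\big(\mathbf 1_{\{\widetilde\Gamma=\gamma\}},\mathsf S(\gamma)\big)\big|\le C\mathsf u\,s^{360}\alpha(\lceil2^{s/2}\rceil).$$
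By **H3**, it follows that $|\mathbb E\mathsf S(\Gamma_s)-\mathbb E\mathsf S(\Gamma^*)|\le C\mathsf us^{-27}$.

*Smoothing.* Fourier inversion, (6.15) and Lemma 6.5 with $N=4^s$ give
$$\sup_x\big|\mathbb E\Psi\big(x+\Gamma^*(\omega_j)-\Gamma^*(\omega_k)\big)\big|\le C4^{-s}s^{-60}.$$
At most $Cn_Is^{32}$ terms of $\mathsf S$ have $|\zeta_j^s-\zeta_k^s|\le s^{16}2^s$. Conditioning on the series shows that they contribute at most $C\mathsf us^{-28}$ to $|\mathbb E\mathsf S(\Gamma^*)|$.

The other terms vanish unless $\sup_{I\cup I'}|\Gamma^*|\ge s^{16}2^{s-2}$, an event of probability at most $Cs^{-32}$. By the count leading to (6.17), they contribute at most $C\mathsf u(s^{-32}+s^{-30})$. ∎

**Lemma 6.7** *For $s_0\le s<s_*$, we have $\mathbb E|G^{s+1}\setminus G^s|\le Cns^{-6}$.*

*Proof.* Call $j$ *unstable* if $\Gamma_s$ or $\Gamma_{s+1}$ varies by more than $2^{s-1}$ on $[\omega_j-\rho_s,\omega_j+\rho_s]$. By Lemma 6.1(a), this has probability at most $Cs^{-30}$.

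Suppose that a stable $j$ is removed because of $k$. Then $|\zeta_j-\zeta_k|\le2^{s+1}$ and $|\zeta_j^{s+1}-\zeta_k^{s+1}|\le2^{s+1}$. Since both indices belong to $G^{s+1}$, the pair lies in
$$\mathcal P=\{(j,k):\rho_{s+1}<|\omega_j-\omega_k|\le\rho_s\}.$$
Note that $|\mathcal P|\le Cn^2\rho_s$. Put
$$P_l=\mathbb E\sum_{(j,k)\in\mathcal P}\mathbf 1_{\{j,k\in G^l\}}\chi^l(\zeta_j-\zeta_k),$$
and let $l_0$ be the first integer with $4^{l_0}\rho_{s+1}\ge2\pi$. Then $l_0>s$ and $r_{l_0}^2\asymp4^ss^9$.

For $l\ge s_*$ we have $r_l\ge c\sqrt n/(\log n)^3$. Fourier inversion and Lemma 6.5 with $N=n$ give $\mathbb E\chi^l(\zeta_j-\zeta_k)\le C/n$ for $j\ne k$. Hence $P_l\le Cn\rho_s$.

For $l_0\le l<s_*$, use (6.13), (6.14), Lemma 6.6 and the fact that $G^l$ increases with $l$. We obtain
$$P_l\le(1+Cl^{-2})\sup_{l'>l}P_{l'}+Cn\rho_sl^{-6}.$$
Both error sequences are summable, so $P_{l_0}\le Cn\rho_s$ in all cases.

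Finally, $G^{s+1}\subset G^{l_0}$, and $\chi^{l_0}\ge cr_{l_0}^{-2}$ on the disc of radius $2^{s+1}$. The expected number of stable indices removed is thus at most $Cr_{l_0}^2P_{l_0}\le Cns^{-6}$. ∎

*Proof of Proposition 6.4 under **H3**.* Let $\nu_s=m^{-1}\sum_{j\in G^s}\delta_{\zeta_j}$. By (6.13),
$$\nu_s*\chi^s-\nu_{s+1}*\chi^{s+1}=(\nu_s-\nu_{s+1})*\chi^{s+1}+\nu_s*\Theta^s+\nu_s*\Psi^s .$$
By Lemma 6.7 and (6.14), the first two terms have expected $L^1$ norm at most $Cs^{-2}$. For the third, apply Lemma 6.6 separately to the pairs at frequency distance below and above $2\pi4^{-s}$:
$$\mathbb E\|\nu_s*\Psi^s\|_2^2\le Cn^{-1}(4^{-s}s^{21}+s^{-6})\le Cn^{-1}s^{-6}.$$
Its expected $L^1$ norm on the disc of radius $A\sqrt n$, with $A\ge1$, is therefore at most $CAs^{-3}$.

Sum over $s_0\le s<s_*$, restore the removed points using Lemma 6.7, and rescale by $\sqrt n$. With $r=r_{s_0}$ and $\tau_n=r_{s_*}/\sqrt n\asymp(\log n)^{-3}$, we get
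$$\mathbb E\int_{|z|\le A}\big|\mu_n^E*\chi_{r/\sqrt n}-\mu_n^E*\chi_{\tau_n}\big|\le CA/s_0 .$$

Lemma 6.5 gives
$$\mathbb E|\widehat{\mu_n^E}(\xi)|^2\le m^{-1}+Ce^{-c|\xi|^2}+C(\log n)^{-b}\qquad(|\xi|\le(\log n)^b).$$
Take $b$ large. For fixed $\tau>0$, Plancherel's identity then yields
$$\mathbb E\|\mu_n^E*(\chi_{\tau_n}-\chi_\tau)\|_2^2\le C\tau^2+o(1).$$
Apply (6.3) to $\mu_n^E*\chi_\tau$ and let $\tau\to0$. Since $\mu_n*\chi_{r/\sqrt n}$ and $p$ are probability densities, we obtain
$$\limsup_n\mathbb E\|\mu_n*\chi_{r/\sqrt n}-p\|_1\le4\varepsilon+2\int_{|z|>A}p+CA/s_0 .$$
Let $s_0\to\infty$, then $A\to\infty$, then $\varepsilon\to0$. ∎

### 6.5 Proof of Theorem 3.1

*Sufficiency.* Let $\varpi(z)=(\arg z,|z|)$. This map sends the density $p$ to $f$. On the group $\mathcal M$ we have $\widehat f_{n,h}=(\varpi_*\mu_n)*K_h$, where $K_h=h^{-2}K(d(0,\cdot)/h)$.

Fix $r>0$ and $0<\eta<1$, and put $\mu_n'=\mu_n*\chi_{r/\sqrt n}$. For large $n$, moving a point $z$ with $|z|>\eta$ by at most $r/\sqrt n$ moves $\varpi(z)$ by at most $Cr/(\eta\sqrt n)$. Hence
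$$\|\widehat f_{n,h}-f\|_1\le\|\mu_n'-p\|_1+\|f*K_h-f\|_1+2\mu_n(|z|\le\eta)+\sup_{|y|\le Cr/(\eta h\sqrt n)}\int_{\mathbb R^2}\big|K(|x-y|)-K(|x|)\big|\,dx .$$
The second and fourth terms tend to $0$ uniformly for $h\in[h_n,h_n']$. Moreover,
$$\mu_n(|z|\le\eta)\le\int_{|z|\le2\eta}p+\|\mu_n'-p\|_1.$$
Apply Proposition 6.4 and let $\eta\to0$. This proves sufficiency and the last assertion of the theorem.

*Necessity.* Proposition 6.4 implies that $\mu_n\to p(z)dz$ weakly in probability.

Suppose that $h_n\ge h_0>0$ along a subsequence. The kernel is radial, so there is $\eta>0$ such that each point of amplitude at most $\eta h_0$ sends at least a quarter of its kernel mass to $\{a<0\}$. These points form a positive limiting proportion of the cloud, and $f$ vanishes on $\{a<0\}$. Consistency therefore fails.

Suppose instead that $h_n\to0$ and $nh_n^2\le C$ along a subsequence. Let $\pi_A=\int_{a\ge A}f>0$. The set $\{\widehat f_{n,h_n}>0\}\cap\{a\ge A\}$ has area at most
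$$\pi mh_n^2\,\mu_n(|z|\ge A-h_n)\le\pi C\pi_A+o_{\mathbb P}(1).$$
Since $\sup_s\gamma_s(z)\le|z|^{-2}$, we have $f\le1/A$ on $\{a\ge A\}$. Hence
$$\|\widehat f_{n,h_n}-f\|_1\ge\pi_A(1-\pi C/A)-o_{\mathbb P}(1).$$
Taking $A>\pi C$ shows that consistency fails. ∎

### 6.6 Proof of Corollary 3.3

Every subsequence has a further subsequence along which (3.1) holds almost surely for a countable convergence-determining family of pairs $(g,u)$. Fix such a realization. If $z$ is drawn from any probability density, convergence of Laplace functionals shows that $(z,\Xi_{n,z})$ converges in law to $(z,\Pi_{p(z)/2})$, for the vague topology.

(i) We have
$$\|\widehat f_{n,h_n}-f\|_1=2\int p(z)\Big(1-\frac{\widehat f_{n,h_n}(\varpi(z))}{f(\varpi(z))}\Big)_+dz .$$
Locally uniformly in $z\ne0$ and in $y$,
$$\frac{d\big(\varpi(z),\varpi(z+y/\sqrt n)\big)}{h_n}\to\frac{|D\varpi(z)y|}{\sqrt{2c}}.$$
For $z$ in a compact subset of $\mathbb C\setminus\{0\}$, only bounded $y$ contribute to the estimator. The linear map $D\varpi(z)/\sqrt{2c}$ has Jacobian $1/(2c|z|)$, so it sends $\Pi_{p(z)/2}$ to $\Pi_{cf(\varpi(z))}$. The extended continuous mapping theorem gives the limit
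$$2\int_{\mathcal M}\mathbb E\Big(f(x)-\frac1c\sum_{y\in\Pi_{cf(x)}}K(|y|)\Big)_+dx .$$
The expression inside the positive part has mean zero, so this equals the limit stated.

(ii) Call a point *isolated* if no other point lies within distance $r$ of it. The proportion in question equals
$$\frac nm\int\sum_{y\in\Xi_{n,z}}\chi(y)\,\mathbf 1_{\{y\text{ isolated}\}}\,dz .$$
The integrand is a nonnegative functional of $\Xi_{n,z}$ that is almost surely continuous at a Poisson configuration. By Fatou's lemma and Mecke's formula, the lower limit of the proportion is at least $\int p\,e^{-\pi r^2p/2}$. In the same way, the proportion of points that are not isolated has lower limit at least $\int p\,(1-e^{-\pi r^2p/2})$. The two proportions sum to $1$, and so do the two bounds. Both proportions therefore converge to their bounds. ∎
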